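# Dimension-Free Equivalence of Discrete and Gaussian Noise for Randomly Smoothed Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness to an $\ell_0$ bounded adversary can be certified by smoothing a classifier with discrete noise or with Gaussian noise, and the discrete noise gives larger radii in experiments. We ask whether this advantage belongs to the noise itself. For binary inputs and large radii, it does not. At high noise, any classifier smoothed by one distribution has a counterpart under the other whose error probability is at most $1+\epsilon$ times as large *at every input*, for any dimension and any number of classes. As a result, every certificate of radius $r$ becomes one of radius $r-O(r^{2/3})$. For larger alphabets, we characterize such comparisons by an ordering of Fisher information matrices. We also show that constructing the counterpart takes exponentially many black-box queries.

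## 1 Introduction

A randomly smoothed classifier averages the predictions of a base classifier over noisy copies of the input. Once the noise is fixed, the Neyman–Pearson lemma gives the best certificate that follows from the prediction probability [7, 14]. It does not say which noise to use, because the noise also determines which prediction probabilities a classifier can achieve.

Lee, Yuan, Chang and Jaakkola [14] proposed a discrete noise for $\ell_0$ robustness and compared it with Gaussian noise in two ways. On binary inputs, rounding Gaussian noise produces the discrete noise, and taking the rounding into account tightens the certificate. On binarized MNIST, a network trained with discrete noise also has a larger average certified radius than one trained with Gaussian noise (3.456 against 2.378). Neither comparison concerns the best classifier for each noise. In high dimension one might expect these to differ greatly, since small differences between two distributions can accumulate over the coordinates.

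In this work, we show that a slight change of noise level prevents any such accumulation. We parametrize both distributions by a signal level $s$, chosen so that their certificates agree to leading order as $s\to0$. Either one, at level $s(1+O(s/\epsilon^2))$, reproduces all the smoothed classifiers of the other at level $s$, up to a factor $1+\epsilon$ in error. Nothing is assumed about the classifier, the data or the dimension. The change of level has the optimal order for constant $\epsilon$, and $\epsilon$ has the optimal order for a small constant relative change of level. We then treat larger alphabets. Finally, we show that the rounding step of [14], which loses a factor $\pi/2$ in level, is exactly optimal among black-box conversions with subexponentially many queries.

## 2 Related Work

Tight certificates were derived for Gaussian noise in [7] and for the discrete noise in [14]. Later work covers ablation [15], sparse data [4], and mixed discrete and continuous inputs [9]. These works certify a given smoothed classifier, whereas we compare the sets of classifiers that two distributions can produce.

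Our question belongs to the comparison of statistical experiments [3, 20], from which we take the duality in Lemma 1. The simplest comparison converts samples of one noise into samples of the other. Rounding does so at a cost of $\pi/2$. Rejection sampling reductions can go in the opposite direction, with a loss that grows with the dimension [5].

The *less noisy* order of Körner and Marton [11] is free of the dimension, and we follow the usual coordinate-by-coordinate proof of this fact [18]. Its $\chi^2$ characterization [16] compares Gini impurities, and hence Bayes errors up to a factor of 2. That factor can erase a certificate entirely. Buscemi [6] showed that replacing Shannon entropy by min-entropy in this order leads back to exact conversion of samples. We work between the two, with the norm that defines Arimoto's conditional entropy [1]. Our multiplicative control of its curvature is in the spirit of generalized self-concordance [2].

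The principle that a weak channel matters only through its Fisher information is known as channel universality. It has been proved for the mutual information per variable in rank-one matrix estimation [12]. Kunisky [13] proved it for tests of low coordinate degree under sufficiently dilute priors, including the effect of quantization. The invariance principle [17] compares Boolean and Gaussian inputs under a low-influence assumption. Our bounds are multiplicative, hold at all inputs simultaneously, and need neither diluteness nor low influences.

## 3 Comparison Methodology

Let $\mathcal X=\mathcal A^d$ with $\mathcal A=\{0,\frac1K,\dots,1\}$, and let $\mathcal Y$ be a finite set of labels. A *noise* is a family $W=(W_a)_{a\in\mathcal A}$ of mutually absolutely continuous distributions. It randomizes $x$ by drawing $z_i\sim W_{x_i}$ independently. For a measurable and possibly randomized classifier $f$, we write $p_f^W(x,y)=\Pr(f(z)=y)$.

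We set up the comparison in §3.1–3.3, treat binary inputs in §3.4–3.5, and treat larger alphabets in §3.6. Proofs are in Appendix A.

### 3.1 A Framework for Comparing Noise Distributions

**Signal level.** The discrete noise keeps a symbol with probability $\alpha$ and changes it to each other symbol with probability $\beta=(1-\alpha)/K<\alpha$. The Gaussian noise adds a centered normal variable of variance $\sigma^2$. We denote them by $\mathcal D_s$ and $\mathcal N_s$, where
$$s=\tfrac{K+1}{2}(\alpha-\beta)^2\qquad\text{and}\qquad s=\frac1{4\sigma^2},$$
respectively. In either family, a lower level is obtained from a higher one by adding noise.

**Certificates.** Following [14], let $\rho_j(p)$ be the least probability of $y$ at Hamming distance $j$ from $x$, over all classifiers that give $y$ probability $p$ at $x$. We say that $f$ *certifies radius* $r\le d$ at $(x,y)$ if $\rho_j(p_f^W(x,y))>\frac12$ for $j=0,\dots,r$. For $\mathcal D_s$, the function $\rho_j$ is increasing and is the same for all pairs at distance $j$ [14, Remark 3 and Lemma 4]. For $\mathcal N_s$ on binary inputs [7],
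$$\rho_j(p)=\Phi\big(\Phi^{-1}(p)-2\sqrt{js}\big),\tag{1}$$
where $\Phi$ is the standard normal CDF.

**Simulation.** We say that $W$ *$\epsilon$-simulates* $V$ if, for every $d$, every $\mathcal Y$ and every classifier $f$, there is a classifier $f'$ such that
$$1-p^W_{f'}(x,y)\le(1+\epsilon)\big(1-p_f^V(x,y)\big)\qquad\forall x\in\mathcal X,\ y\in\mathcal Y.\tag{2}$$
With two labels, this puts the two smoothed classifiers within $\epsilon$ of each other everywhere. The multiplicative form also preserves probabilities very close to 1, which give the largest certificates.

### 3.2 A Warm-up Example: One Bit and Two Bits

Let $K=1$, and consider two equally likely inputs with different labels. If the inputs are $0$ and $1$, the least error is $\frac12(1-\sqrt s)$ under $\mathcal D_s$. Under $\mathcal N_s$ it is
$$\Phi(-\sqrt s)=\tfrac12\big(1-\sqrt{2s/\pi}\big)+O(s^{3/2}).$$
If the inputs are $00$ and $11$, the discrete error is unchanged, while the Gaussian error falls to $\frac12(1-\sqrt{4s/\pi})+O(s^{3/2})$.

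**Discussion.** The discrete noise wins with one bit and the Gaussian noise wins with two. Both $1-\sqrt{2.4/\pi}$ and $\sqrt{4/\pi}-\sqrt{1.2}$ exceed $1/40$. Hence, for small $s$, if either noise at level at most $1.2s$ is to $\epsilon$-simulate the other at level $s$, then
$$\epsilon\ge\sqrt s/40.\tag{3}$$
We will see that, at level $1.2s$, no example in any dimension is worse by more than a constant factor.

### 3.3 A General Lemma for Simulation

For a distribution $\mu$ on $\mathcal X\times\mathcal Y$, let $e_W(\mu)=\min_f\mathbb E_\mu[1-p_f^W(x,y)]$ be the Bayes error.

**Lemma 1.** *$W$ $\epsilon$-simulates $V$ if and only if $e_W(\mu)\le(1+\epsilon)e_V(\mu)$ for all $d$, $\mathcal Y$ and $\mu$.*

Let $w_a>0$ be the density of $W_a$ with respect to $\nu=\frac1{K+1}\sum_aW_a$. Expectations of functions of $w$ are taken under $\nu$. For $\lambda\ge2$ and a tuple $b=(b_a)_{a\in\mathcal A}$ of nonnegative vectors of a common finite length, define the *gain*
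$$G_W(b)\triangleq\mathbb E\Big\|\sum_aw_ab_a\Big\|_\lambda-\Big\|\sum_ab_a\Big\|_\lambda .$$
The gain involves a single coordinate, but it controls every dimension.

**Lemma 2.** *If $G_W(b)\ge G_V(b)$ for all $b$, then $W$ $\frac1{\lambda-1}$-simulates $V$.*

To estimate the gain, we put
$$\xi\triangleq(w_a-1)_{a\in\mathcal A},\qquad\omega\triangleq\log\frac{\max_aw_a}{\min_aw_a},\qquad H_b(\xi)\triangleq\frac12\frac{\mathrm d^2}{\mathrm dt^2}\Big|_{t=0}\Big\|\sum_a(1+t\xi_a)b_a\Big\|_\lambda .$$
Here $H_b$ is a positive semidefinite quadratic form that does not depend on the noise.

**Lemma 3.** *For every noise and every $b$,*
$$\mathbb E\big[H_b(\xi)e^{-2\lambda\omega}\big]\le G_W(b)\le\mathbb E\big[H_b(\xi)e^{2\lambda\omega}\big].\tag{4}$$
*If $K=1$ and $\Theta\triangleq\frac12\log(w_1/w_0)$ has a symmetric law, then*
$$\mathbb E\big[H_b(\xi)e^{-2\lambda^2\Theta^2}\big]\le G_W(b)\le\mathbb E\big[H_b(\xi)e^{9\lambda^2\Theta^2}\big].\tag{5}$$

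**Discussion.** A Taylor expansion with an additive remainder would leave an error at each of the $d$ coordinates. In Lemma 3 the remainder is bounded by a multiple of the main term. A slight increase of the level therefore pays for it at each coordinate separately, and nothing is left to sum.

### 3.4 Equivalence of the Two Distributions on Binary Inputs

**Theorem 4.** *Let $K=1$, $0<\epsilon\le1$ and $0<s\le\epsilon^2/800$. If*
$$s'\ge s\,(1+400s/\epsilon^2),$$
*then $\mathcal N_{s'}$ $\epsilon$-simulates $\mathcal D_s$, and $\mathcal D_{s'}$ $\epsilon$-simulates $\mathcal N_s$.*

The theorem also applies to the worst-case classifiers that define $\rho_j$. It therefore compares the certificates as well as the prediction probabilities.

**Theorem 5.** *Let $K=1$, $r\ge8$ and $s\le r^{-1/3}/3200$. Let $f$ be any classifier smoothed by one of $\mathcal D_s,\mathcal N_s$. There is a classifier $f'$, smoothed by the other noise at level $(1+r^{-1/3})s$, such that wherever $f$ certifies radius $r$, the classifier $f'$ certifies every integer radius $r'$ with*
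$$0\le r'\le r-260\,r^{2/3}.$$

**Discussion.** The same $f'$ serves every data distribution: its certified accuracy at $r'$ is at least that of $f$ at $r$.

The bound on $s$ is forced whenever a large radius is certified from a moderate confidence. Under either noise, two inputs at distance $r$ have Bhattacharyya coefficient at most $e^{-rs/2}$. The symmetric likelihood ratio test then errs with probability at most $\frac12e^{-rs/2}$ at each input, so certifying radius $r$ requires $1-p<e^{-rs/2}$. Theorem 5 thus covers every level at which some $p\le1-\exp(-r^{2/3}/6400)$ certifies radius $r$.

Theorem 4 also has a purely statistical meaning. Rounding $\mathcal N_s$ gives the discrete noise at level $(2\Phi(\sqrt s)-1)^2=\frac2\pi s+O(s^2)$. Up to the stated tolerances, one-bit quantization therefore has the same effect on the Bayes error as multiplying the level by $2/\pi$. This holds for every classification problem on the cube.

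### 3.5 Sharpness of the Equivalence

Taking $\epsilon=\sqrt{2000s}$ in Theorem 4 allows $s'=1.2s$, which matches Eq. (3) up to a constant. At the other extreme, a constant $\epsilon$ needs only $s'=s+O(s^2)$. Reducing the constant in the second term destroys the comparison completely.

We say that $W$ *fails on* $V$ if there are distributions $\mu_d$ on $\mathcal A^d\times\{0,1\}$ with $e_V(\mu_d)\to0$ and $e_W(\mu_d)\to\frac12$. By Lemma 1, this rules out $\epsilon$-simulation for every finite $\epsilon$.

**Proposition 6.** *Let $K=1$. For all sufficiently small $s$ and all $s'\le s+s^2/2$, the noise $\mathcal N_{s'}$ fails on $\mathcal D_s$, and $\mathcal D_{s'}$ fails on $\mathcal N_s$.*

In particular, the equivalence is false at exactly equal levels.

### 3.6 A Criterion for Larger Alphabets

Fix $K$. A family of noises $W^s$ is *regular with Fisher matrix* $F_W$ if, as $s\to0$,
$$s^{-1}\mathbb E[\xi\xi^\top]\to F_W\qquad\text{and}\qquad\mathbb E\,e^{c\omega/\sqrt s}=O(1)\ \text{ for some }c>0.$$
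Note that $\xi$ always lies in the subspace $\mathbf 1^\perp$ of vectors with zero sum.

**Theorem 7.** *Let $W^s$ and $V^s$ be regular.*

*(a) If $F_W-F_V$ is positive definite on $\mathbf 1^\perp$, then for every $\epsilon>0$ and all sufficiently small $s$, $W^s$ $\epsilon$-simulates $V^s$.*

*(b) If $F_W-F_V$ has a negative eigenvalue, then $W^s$ fails on $V^s$ for all sufficiently small $s$.*

Let $\mathcal H_s$ add isotropic Gaussian noise of variance $1/(4s)$ to the one-hot encoding of a symbol, scaled so that distinct symbols are at distance 1. Its certificate is again Eq. (1).

**Corollary 8.** *Fix $K$, $\epsilon>0$, $\eta\in(0,1)$ and $C>0$, and let $\kappa_K\triangleq\frac{(K+1)(K+2)}{6K}$. For all sufficiently small $s$:*

*(a) Each of $\mathcal D$ and $\mathcal H$ at level $(1+\eta)s$ $\epsilon$-simulates the other at level $s$.*

*(b) $\mathcal D_{(1+\eta)\kappa_Ks}$ $\epsilon$-simulates $\mathcal N_s$, whereas $\mathcal D_{(1-\eta)\kappa_Ks}$ fails on $\mathcal N_s$.*

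*(c) If $K\ge2$, then $\mathcal N_{Cs}$ fails on $\mathcal D_s$.*

**Discussion.** At high noise, the discrete distribution acts as Gaussian noise on a one-hot encoding. What separates it from the Gaussian baseline on pixel intensities is therefore the encoding. We have $\kappa_1=\kappa_2=1$, but $\kappa_K>1$ for $K\ge3$, and $\kappa_{255}\approx43$. For 8-bit images and equal small levels, each noise solves some problems on which the other does no better than guessing.

## 4 Conversion in Practice

The classifier $f'$ in Theorem 4 comes from a separation argument, and one would like to compute it by calling $f$. A *converter* is a randomized procedure that receives one input randomized by the *target* noise, queries $f$ adaptively, and outputs a label. It aims to reproduce $f$ smoothed by the *source* noise.

Let $K=1$, and let $\zeta$ round each coordinate at $\frac12$. If $\alpha\le\Phi(\sqrt{s'})$, then applying $\zeta$ to $\mathcal N_{s'}$ and flipping further bits gives exactly the discrete noise with parameter $\alpha$ [14, §3.5]. One query then suffices. In every other case, exponentially many are needed.

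**Theorem 9.** *Let $K=1$, and suppose that either*

*(a) the source is discrete, the target is $\mathcal N_{s'}$, and $\alpha>\Phi(\sqrt{s'})$; or*

*(b) the source is Gaussian and the target is discrete, at arbitrary fixed levels.*

*There is $c>0$ such that the following holds for all large $d$. For every converter with at most $e^{cd}$ queries, there are a binary classifier $f$ and a pair $(x,y)$ whose probability is at least $1-e^{-cd}$ under the source, but at most $\frac12+e^{-cd}$ after conversion.*

Thus a Gaussian counterpart of a classifier smoothed by $\mathcal D_s$ exists at level $(1+o(1))s$, while an efficient black-box counterpart requires level $\Phi^{-1}(\alpha)^2=(\frac\pi2+o(1))s$.

## 5 Conclusion

On binary inputs, discrete and Gaussian smoothing have asymptotically the same certifying power at large radii, uniformly in the dimension. On larger alphabets, the comparison is governed by Fisher matrices. Our constants are large and do not reach the noise levels used in the experiments of [14]. We have not shown that the trade-off in Theorem 4 is optimal between its two extremes, or that the loss $r^{2/3}$ is necessary.

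## A Proofs

### A.1 The proof of Lemma 1

For necessity, average Eq. (2) over $\mu$ with $f$ Bayes optimal.

For sufficiency, fix $f$, and let $\mathcal C\subset\mathbb R^{\mathcal X\times\mathcal Y}$ be the set of error tables $1-p^W_{f'}$ over all $f'$. Randomized classifiers form a convex, weak-\* compact subset of $L^\infty(\nu^d)^{\mathcal Y}$. The table depends on the classifier affinely and continuously, so $\mathcal C$ is convex and compact.

Suppose that $\mathcal C$ misses the closed convex set $\mathcal B=\{u:u\le(1+\epsilon)(1-p_f^V)\}$. Then some $\mu\ne0$ satisfies
$$\min_{u\in\mathcal C}\langle\mu,u\rangle>\sup_{u\in\mathcal B}\langle\mu,u\rangle.$$
The supremum is finite, so $\mu\ge0$, and we may normalize $\mu$ to a distribution. The left side is then $e_W(\mu)$ and the right side is at least $(1+\epsilon)e_V(\mu)$, a contradiction. ∎

### A.2 The proof of Lemma 2

Let $v\ge0$ have largest entry $M>0$, and let its other entries sum to $S$. Then
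$$M\le\|v\|_\lambda\le(M^\lambda+M^{\lambda-1}S)^{1/\lambda}\le M+S/\lambda.$$
Hence
$$(1-1/\lambda)(\|v\|_1-\|v\|_\infty)\le\|v\|_1-\|v\|_\lambda\le\|v\|_1-\|v\|_\infty.\tag{6}$$

Fix $\mu$, and allow coordinate $i$ to have its own noise, with densities $w^{(i)}_a$ and reference measure $\nu^{(i)}$. Define
$$v_y(z)=\sum_x\mu(x,y)\prod_iw^{(i)}_{x_i}(z_i),\qquad A=\int\|v(z)\|_\lambda\prod_i\mathrm d\nu^{(i)}(z_i).$$
When all outputs except $z_i$ are fixed, $v(z)=\sum_aw^{(i)}_a(z_i)b_a$, where the vectors $b_a\ge0$ do not depend on the noise at coordinate $i$. By the hypothesis and Fubini's theorem, replacing $V$ by $W$ at that coordinate cannot decrease $A$. After $d$ replacements, we obtain $A_W\ge A_V$.

The integral of $\|v\|_1$ is 1, and the integral of $\|v\|_1-\|v\|_\infty$ is the Bayes error. Thus Eq. (6) gives
$$(1-1/\lambda)\,e_W(\mu)\le1-A_W\le1-A_V\le e_V(\mu).$$
Lemma 1 completes the proof. ∎

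### A.3 The proof of Lemma 3

We may assume $b\neq0$ and discard the entries at which every $b_a$ vanishes. For a fixed direction $\xi$, let
$$v(t)=\sum_a(1+t\xi_a)b_a,\qquad h=v'(t),\qquad N(t)=\|v(t)\|_\lambda,\qquad u_y=h_y/v_y(0).$$
Wherever $v(t)>0$, differentiation and Lagrange's identity give
$$N''=(\lambda-1)N^{1-2\lambda}\sum_{y<y'}(v_yv_{y'})^{\lambda-2}(h_yv_{y'}-h_{y'}v_y)^2 .$$
The last factor does not depend on $t$. Therefore $N''(t)$ equals $N''(0)$ times a fixed convex combination of the functions
$$Q(t)=\Big(\frac{N(t)}{N(0)}\Big)^{1-2\lambda}\big[(1+tu_y)(1+tu_{y'})\big]^{\lambda-2}.\tag{7}$$
If $N''(0)=0$, then $N''$ vanishes identically.

*General case.* Take $\xi=w-\mathbf 1$ and $t\in[0,1]$. The interval $[\min_aw_a,\max_aw_a]$ contains 1. It also contains each $1+tu_y$, which is an average of the numbers $1+t\xi_a$, and hence it contains $N(t)/N(0)$. Thus $e^{-2\lambda\omega}\le Q(t)\le e^{2\lambda\omega}$. We substitute this in
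$$N(1)-N(0)-N'(0)=\int_0^1(1-t)N''(t)\,\mathrm dt$$
and take expectations. The term $N'(0)$ is linear in $\xi$, and $\mathbb E\xi=0$. This proves Eq. (4).

*Symmetric binary case.* Define $N$ using the direction $(-1,1)$, so that $|u_y|\le1$, and write $t=\tanh\theta$. We use $t^2\le\theta^2$ and $1-t^2\ge e^{-\theta^2}$. Let $\langle\cdot\rangle$ denote the average over $y$ with weights proportional to $v_y(0)^\lambda$. Then $(N(t)/N(0))^\lambda=\langle(1+tu)^\lambda\rangle$. Hoeffding's lemma and the Cauchy–Schwarz inequality give, respectively,
$$\langle(1+tu)^\lambda\rangle\le e^{\lambda t\langle u\rangle+\lambda^2t^2/2},\qquad\langle(1+tu)^\lambda\rangle\langle(1-tu)^\lambda\rangle\ge(1-t^2)^\lambda .$$
Consequently,
$$e^{-\theta^2}\le N(t)N(-t)/N(0)^2\le e^{\lambda\theta^2}.$$
Also $e^{-\theta^2}\le1-t^2u_y^2\le1$. Substituting both bounds in Eq. (7), we get
$$e^{-(\lambda^2+\lambda)\theta^2}\le\sqrt{Q(t)Q(-t)}\le e^{\lambda\theta^2}.$$

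Next, the ratios $(1+tu_y)/(1-tu_y)$ and $N(t)/N(-t)$ lie in $[e^{-2|\theta|},e^{2|\theta|}]$. Hence $L=\frac12\log(Q(t)/Q(-t))$ satisfies $|L|\le4\lambda|\theta|$, and $1\le\cosh L\le e^{8\lambda^2\theta^2}$. It follows that
$$\frac{Q(t)+Q(-t)}2=\sqrt{Q(t)Q(-t)}\,\cosh L\ \in\ \big[e^{-2\lambda^2\theta^2},e^{9\lambda^2\theta^2}\big].$$
Integrating twice, we find that $\frac12(N(t)+N(-t))-N(0)$ lies between $\frac12N''(0)t^2e^{-2\lambda^2\theta^2}$ and $\frac12N''(0)t^2e^{9\lambda^2\theta^2}$.

The noise has $\xi=(-T,T)$ with $T=\tanh\Theta$, so $H_b(\xi)=\frac12N''(0)T^2$. Averaging over the symmetric law of $T$ proves Eq. (5). ∎

### A.4 The proof of Theorem 4

Write $H=H_b(-1,1)$. We claim that both $W=\mathcal D_s$ and $W=\mathcal N_s$ satisfy
$$Hs(1-10\lambda^2s)\le G_W(b)\le Hs(1+40\lambda^2s)\qquad\text{whenever }\lambda^2s\le1/100.\tag{8}$$
Note that this condition implies $s\le1/400$.

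*Discrete noise.* Here $T=\pm\sqrt s$ and $\Theta^2\le s/(1-s)^2\le1.01s$. Eq. (8) follows directly from Eq. (5).

*Gaussian noise.* Here $\Theta=s(2z-1)$ is an equal mixture of normal variables with means $\pm s$ and variance $s$. Using $\tanh^2\theta\ge\theta^2e^{-\theta^2}$, $\mathbb E\Theta^2\ge s$ and $\mathbb E\Theta^4=3s^2+6s^3+s^4\le3.1s^2$, we get
$$\mathbb E\big[T^2e^{-2\lambda^2\Theta^2}\big]\ge\mathbb E\Theta^2-3\lambda^2\mathbb E\Theta^4\ge s(1-10\lambda^2s).$$
For the upper bound, put $q=1-18\lambda^2s\ge0.82$. A Gaussian integral gives
$$\mathbb E\big[T^2e^{9\lambda^2\Theta^2}\big]\le\mathbb E\big[\Theta^2e^{9\lambda^2\Theta^2}\big]=s\,q^{-3/2}(1+s/q)\,e^{9\lambda^2s^2/q}.$$
Since $-\log q\le20\lambda^2s$ and $(s+9\lambda^2s^2)/q\le\lambda^2s$, this is at most $se^{31\lambda^2s}\le s(1+40\lambda^2s)$. Eq. (5) now gives Eq. (8).

Take $\lambda=1+1/\epsilon\le2/\epsilon$, so that $\tau\triangleq\lambda^2s\le1/200$. Let $s_*=s(1+100\tau)$. Then $s_*\le s'$ and $\lambda^2s_*\le1/100$, and
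$$s_*(1-10\lambda^2s_*)=s\big(1+100\tau-10\tau(1+100\tau)^2\big)\ge s(1+40\tau).$$
By Eq. (8), either noise at level $s_*$ has at least the gain of the other at level $s$, for every $b$. Lemma 2 gives an $\epsilon$-simulation at level $s_*$. A classifier at level $s'$ can first add noise to reach level $s_*$. ∎

### A.5 The proof of Theorem 5

We first show how simulation transfers certificates. The lemma and its proof hold equally for any $K$, with $\mathcal H$ in place of $\mathcal N$.

**Lemma 10.** *Let $K=1$, $0<\epsilon\le\frac12$ and $0<\eta\le1$. Suppose that for every $t\le2s$, each of $\mathcal D,\mathcal N$ at level $(1+\eta)t$ $\epsilon$-simulates the other at level $t$. Let $f$ be smoothed by one of them at level $s$, and let $f'$ be its simulation by the other at level $s_+=(1+\eta)s$. Wherever $f$ certifies radius $r$, $f'$ certifies every integer radius $r'\ge0$ with*
$$\sqrt{r'}<\frac{\sqrt r}{1+\eta}-\frac{9\epsilon}{2\sqrt s}.\tag{9}$$

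*Proof.* Call $\psi(p)=\Phi^{-1}(p)$ the probit of $p$. If $p\ge\frac12$ and $1-p'\le(1+\epsilon)(1-p)$, then
$$\psi(p')\ge\psi(p)-3\epsilon.\tag{10}$$
Indeed, $p'\ge\frac14$, and the derivative of $-\log(1-\Phi)$ is increasing and exceeds $\frac13$ at $\psi(\frac14)$.

Let $f$ certify radius $r$ at $(x,y)$, and let $p,p'$ be the probabilities of $f,f'$ there.

*From Gaussian to discrete.* By Eqs. (1), (10) and (9), $\psi(p')>2\sqrt{rs}-3\epsilon>0$. Suppose that the discrete certificate fails at some distance $j\le r'$. Then some classifier smoothed by $\mathcal D_{s_+}$ gives $y$ probability $p'$ at $x$, and probability at most $\frac12$ at a point $\bar x$ at distance $j$.

Merge its other labels into one, and simulate it by Gaussian noise at level $(1+\eta)^2s$. We apply Eq. (10) to $y$ at $x$ and to the other label at $\bar x$. The resulting probit of $y$ exceeds $2\sqrt{rs}-6\epsilon$ at $x$ and is at most $3\epsilon$ at $\bar x$. Eq. (1) then gives $2\sqrt{rs}-9\epsilon<2(1+\eta)\sqrt{js}$, which contradicts Eq. (9).

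*From discrete to Gaussian.* Put $s_-=s/(1+\eta)$ and $\Delta=2\sqrt{rs_-}$. We claim that $\psi(p)\ge\Delta-6\epsilon$. This is immediate if $\Delta<3\epsilon$, since $p>\frac12$.

Otherwise, take $\bar x$ at distance $r$ from $x$. Under $\mathcal N_{s_-}$, a suitable half-space with normal $x-\bar x$ has probit $\Delta-3\epsilon$ at $x$ and $-3\epsilon$ at $\bar x$. Simulate it by $\mathcal D_s$. By Eq. (10), the simulation has probability at most $\frac12$ at $\bar x$, and its probability $\tilde p$ at $x$ satisfies $\psi(\tilde p)\ge\Delta-6\epsilon$. Thus $\rho_r(\tilde p)\le\frac12<\rho_r(p)$, so $\tilde p<p$, which proves the claim.

Eqs. (10) and (9) now give $\psi(p')\ge\Delta-9\epsilon>2\sqrt{r's_+}$. By Eq. (1), $f'$ certifies $r'$. ∎

To prove the theorem, take $\eta=r^{-1/3}\le\frac12$ and $\epsilon=\sqrt{800s/\eta}\le\frac12$. For $t\le2s$, we have $t\le\epsilon^2/800$ and $400t/\epsilon^2\le\eta$. Theorem 4 therefore gives the hypothesis of Lemma 10.

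Moreover, $9\epsilon/(2\sqrt s)\le128r^{1/6}$. Using $\max(a-b,0)^2\ge a^2-2ab$, the squared positive part of the right side of Eq. (9) is at least
$$r(1-2\eta)-256r^{2/3}=r-258r^{2/3}>r'.$$
Hence Eq. (9) holds. ∎

### A.6 The proof of Proposition 6

We use the classical wiretap construction [8]. For a positive probability vector $m$ on $\mathcal A$ and a direction $c\in\mathbf 1^\perp$, let
$$J_W(m,c)=\mathbb E\big[\langle c,w\rangle^2/\langle m,w\rangle\big].$$

**Lemma 11.** *If $J_W(m,c)<J_V(m,c)$ for some $m$ and $c$, then $W$ fails on $V$.*

*Proof.* Let $U$ be a uniform sign, draw a symbol from $m+\delta Uc$, and apply the noise. The ratio $\langle c,w\rangle/\langle m,w\rangle$ is bounded, so the mutual information between $U$ and the output is $\delta^2J/2+O(\delta^3)$. Fix a small $\delta$ and a number $R$ such that these mutual informations satisfy $I_W<R<I_V$.

We need two standard facts about a memoryless channel with input alphabet $\{\pm1\}$, an arbitrary output space, and mutual information $I$ under the uniform input [10, 19]. Draw a codebook of $e^{Rd+O(1)}$ independent uniform words of length $d$, and transmit a uniformly chosen one.

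- If $R<I$, the expected error of the best decoder tends to 0 (random coding).
- If $R>I$, the expected total variation distance between the output law and the output law of a uniform input tends to 0 (soft covering).

Draw two independent codebooks of $\lceil e^{Rd}\rceil$ words. Define $\mu_d$ by choosing a uniform label $y$, then a uniform word $(U_i)$ from codebook $y$, and then independent symbols $x_i\sim m+\delta U_ic$. Random coding, applied to the two codebooks together, gives $\mathbb E\,e_V(\mu_d)\to0$. Soft covering, applied to each, gives $\mathbb E[\frac12-e_W(\mu_d)]\to0$. Both quantities are nonnegative, so both tend to 0 along some fixed sequence of codebooks. ∎

For the proposition, it suffices to treat $s'=s+s^2/2$, since lowering a level cannot decrease the Bayes error. With $m=(\frac{1-\gamma}2,\frac{1+\gamma}2)$ and $c=(-\frac12,\frac12)$, symmetry gives $J=\mathbb E[T^2/(1-\gamma^2T^2)]$. At level $s$, its values are as follows.

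| | $\gamma=0$ | $\gamma\uparrow1$ |
|---|---|---|
| $\mathcal D_s$ | $s$ | $\frac{s}{1-s}=s+s^2+O(s^3)$ |
| $\mathcal N_s$ | $\mathbb E\tanh^2\Theta=s-s^2+O(s^3)$ | $\mathbb E\sinh^2\Theta=\frac{e^{4s}-1}4=s+2s^2+O(s^3)$ |

Here we used $\tanh^2\theta=\theta^2-\frac23\theta^4+O(\theta^6)$ and monotone convergence. For small $s$, it follows that $J_{\mathcal N_{s'}}<J_{\mathcal D_s}$ at $\gamma=0$, and that $J_{\mathcal D_{s'}}<J_{\mathcal N_s}$ for some $\gamma$ close to 1. Lemma 11 gives both claims. ∎

### A.7 The proofs of Theorem 7 and Corollary 8

For Theorem 7(a), fix $\lambda=\max(2,1+1/\epsilon)$. Since $|\xi_a|\le e^\omega-1\le\omega e^\omega$, regularity gives
$$\big\|\mathbb E[\xi\xi^\top(e^{\pm2\lambda\omega}-1)]\big\|\le2\lambda(K+1)\,\mathbb E\big[\omega^3e^{(2\lambda+2)\omega}\big]=O(s^{3/2}).$$
Therefore
$$\mathbb E_{W^s}[\xi\xi^\top e^{-2\lambda\omega}]-\mathbb E_{V^s}[\xi\xi^\top e^{2\lambda\omega}]=s(F_W-F_V)+o(s).$$
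This matrix annihilates $\mathbf 1$, so it is positive semidefinite for small $s$. It does not depend on $b$. Pairing it with the positive semidefinite form $H_b$ and using Eq. (4), we obtain $G_{W^s}(b)\ge G_{V^s}(b)$ for all $b$. Lemma 2 applies.

For Theorem 7(b), let $m$ be uniform, and let $c$ be an eigenvector with negative eigenvalue. Then $c\in\mathbf 1^\perp$, and each family has $J(m,c)=\mathbb E\langle c,\xi\rangle^2=s\,c^\top Fc+o(s)$. Lemma 11 applies.

For the corollary, let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Under $\mathcal D_s$, the measure $\nu$ is uniform, and $\xi(z)$ is $(K+1)(\alpha-\beta)$ times column $z$ of $\Pi$. Hence $\mathbb E[\xi\xi^\top]=2s\Pi$. Also $\omega=\log(\alpha/\beta)=O(\sqrt s)$, so the family is regular with $F_{\mathcal D}=2\Pi$.

Now add Gaussian noise $\sigma g$, with $g$ standard normal and $\sigma^2=1/(4s)$, to a fixed encoding $a\mapsto e_a$ whose mean is $\bar e$. Then
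$$\log(w_a/w_{a'})=2\sqrt s\,\langle e_a-e_{a'},g\rangle+O(s),$$
with the error term uniform in $g$. Thus $\omega=O(\sqrt s\,(1+\|g\|))$ and $\xi_a/\sqrt s\to2\langle e_a-\bar e,g\rangle$. By dominated convergence, the family is regular with $F_{aa'}=4\langle e_a-\bar e,e_{a'}-\bar e\rangle$.

This gives $F_{\mathcal H}=2\Pi$. It also shows that $F_{\mathcal N}$ has rank one, with nonzero eigenvalue
$$4\sum_{j=0}^K\Big(\frac jK-\frac12\Big)^2=\frac{(K+1)(K+2)}{3K}=2\kappa_K.$$
Multiplying the level by a constant multiplies the Fisher matrix by that constant. All three claims now follow from Theorem 7, where (c) uses $\dim\mathbf 1^\perp=K\ge2$. ∎

### A.8 The proof of Theorem 9

We construct sets $E_x$ of source outcomes with two properties, for some $c>0$ and all large $d$.

1. The source noise applied to $x$ lies in $E_x$ with probability at least $1-e^{-cd}$.
2. If $x$ is uniform, any point computed from one target sample of $x$ and independent coins lies in $E_x$ with probability at most $e^{-2cd}$.

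These properties suffice. Choose $x$ and $y\in\{0,1\}$ uniformly and independently, and let $f$ equal $y$ on $E_x$ and $0$ elsewhere. Property 1 gives the required source probability. Now run the converter with every query answered by 0. This run is independent of $y$, so it outputs $y$ with probability at most $\frac12$. It agrees with the run on $f$ unless one of its queries lies in $E_x$, which has probability at most $e^{cd}e^{-2cd}$ by Property 2. Averaging gives the required pair $(x,y)$.

*Case (a).* Let $\alpha'=\Phi(\sqrt{s'})<\alpha$, and let $E_x$ consist of the points that agree with $x$ in at least $(\alpha+\alpha')d/2$ coordinates. Property 1 is Hoeffding's inequality.

Given the target sample and the coins, the bits of $x$ are independent, and $\zeta$ selects the more likely value of each. The number of agreements of any computed point is therefore stochastically dominated by that of the rounded sample. Unconditionally, the latter is $\mathrm{Binomial}(d,\alpha')$. Hoeffding's inequality gives Property 2.

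*Case (b).* Let $\alpha'<1$ be the parameter of the target, and put $\gamma=(1+\alpha')/2$. For $z\in\mathbb R^d$, let $I(z)=\{i:|z_i-\frac12|>L\}$. Choose $L$ so large that, under the source,
$$\Pr\big(\zeta(z)_i=x_i\mid i\in I(z)\big)>\gamma.$$
This is possible because the Gaussian likelihood ratio is unbounded in the tails. Let $\delta=\frac12\Pr(i\in I(z))>0$, and define
$$E_x=\big\{z:\ |I(z)|\ge\delta d,\ \ \#\{i\in I(z):\zeta(z)_i=x_i\}\ge\gamma|I(z)|\big\}.$$
Each condition says that a sum of independent, identically distributed, bounded variables with positive mean is nonnegative. Hoeffding's inequality gives Property 1.

Given the target sample and the coins, a computed point $z$ is fixed. The bits of $x$ are independent, and each equals $\zeta(z)_i$ with probability at most $\alpha'$. Hence $\Pr(z\in E_x)\le\exp(-2(\gamma-\alpha')^2\delta d)$, which gives Property 2. ∎
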